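# Limits of Group-Fair Voting: Exact Bounds, Anonymity, and Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohsin, Liu, Chen, Rossi, and Xia (2022) measure the fairness of an election winner by the gap between the average utilities of groups of agents who share one positional utility vector. We determine how far their worst-case guarantees can be improved. For two groups, we give the best possible fairness for every utility vector and every ratio of group sizes. For rank utility and many alternatives, we find the entire fairness-efficiency frontier.

We then ask whether a fair rule must know the groups. Suppose the groups have equal size and utilities follow a fixed curve. Then every closed, symmetric requirement on group utilities that can always be met in large elections is met by an anonymous scoring rule, possibly with non-monotone scores. For two groups with size ratio $z$ and an even number of alternatives, anonymity multiplies the worst-case imbalance by at most $z$, and this is tight.

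Finally, we consider several protected attributes, each with equal-sized groups, under rank utility with many alternatives. The factor lost by protecting them together is, within an additive $1/4$, the least area under a convex function lying above an explicit set of points. For all attributes with at most $N$ groups, this factor is $\frac12\ln N+O(1)$.

## 1. Introduction

A single election winner can serve one part of the electorate much better than another. Mohsin et al. (2022) quantify this by *group imbalance*, the difference between the average utilities of two groups relative to their joint average. Imbalance is rescaled to a fairness value between 0 and 1. They show that familiar rules can have fairness 0, attribute this to anonymity, and design rules that read each agent's group label. The need for labels motivates their study of privacy.

Their work leads to three questions. How fair can any rule be, with or without a welfare constraint? How much of this fairness is due to the labels? What happens when agents are grouped by several attributes at once? They explicitly leave open the last question, and also whether welfare maximization is optimal for worst-case fairness.

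We first treat two groups with size ratio $z$. We give formulas for the worst cases of the fairest rule and of the welfare maximizer (Theorems 1–2). Under rank utility, Mohsin et al. report that Borda and the fairest rule both have fairness $1-1/z$. We show that the fairest rule is strictly better whenever there are at least four alternatives. We also find the exact limiting trade-off between fairness and welfare under rank utility, as the number of alternatives grows (Theorem 3).

Next we show that, for equal-sized groups and a fixed utility curve, labels do not improve worst-case guarantees in large elections. For any closed, symmetric requirement, either a scoring rule with possibly non-monotone scores meets it for all partitions at once, or every rule fails it even for partitions known in advance (Theorem 4). For imbalance we give an explicit optimal anonymous rule, provided the number of groups divides the number of alternatives (Theorem 5). For two unequal groups and an even number of alternatives, labels are worth a factor of at most $z$, and sometimes exactly $z$ (Theorem 6).

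Our last result concerns composition under rank utility with many alternatives. One attribute with $q$ equal groups admits fairness $1/q$. Protecting several attributes divides these guarantees by an explicit quantity $\Phi$ that depends only on their numbers of groups (Theorem 7). The impossibility holds however the attributes overlap. A positional scoring rule nearly matches it and is optimal among monotone rules.

Table 1 shows the simplest case of these results.

| Class of rules | Best worst-case fairness | Attained without labels by |
|---|---|---|
| Welfare maximizers | $0$ | Borda |
| $\alpha$-efficient rules, $\alpha\ge1/2$ | $2\alpha(1-\alpha)$ | the rule of Remark 2 |
| Monotone rules | $2/5$ | Borda with scores capped at the midpoint |
| All rules | $1/2$ | the rule of Theorem 5 |

Table 1: Two equal groups and rank utility, in the limit of many alternatives. Rules in every class may use the labels.

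## 2. Related Work

**Group Fairness in Voting.** The model is that of Mohsin et al. (2022), and we know of no later work that sharpens their worst-case fairness bounds. The closest comparison of group-aware and group-oblivious rules is by Amanatidis et al. (2024). They study metric distortion and find, for one objective, that equal group sizes help oblivious rules. Their benchmark is the best alternative in each instance, whereas we bound the fairness value itself. Protecting many overlapping groups at once is the aim of Kearns et al. (2018) in classification.

**Guarantees for Minorities.** The proportional veto principle (Moulin, 1981) gives coalitions blocking power according to their size. Bogomolnaia et al. (2021) use duality to study the rank guarantees available to individual agents. We bound the average utility of groups whose members may disagree. Ebadian et al. (2022) obtain a logarithmic bound for proportional fairness, with lotteries and unknown utilities. Our logarithm arises with known utilities and depends on the range of group sizes. The quantities in Theorem 5 are rank-dependent scores in the sense of Goldsmith et al. (2014).

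**Merging of p-Values.** Several of our ideas come from this area. The normalized rank of a random alternative is uniform for each agent, with arbitrary dependence across agents, just like a family of p-values. The factor 2 in our group utility bounds parallels Rüschendorf (1982), and the logarithm parallels Hommel (1983). Vovk et al. (2022) show by duality that admissible homogeneous symmetric merging functions come from a single additive "calibrator". Score vectors play that role in Theorems 4 and 7. We add the passage from fixed, known partitions to all partitions at once, and the matching bounds for overlapping attributes.

## 3. Preliminaries

We recall the model and prove a lemma used in most of our constructions.

### 3.1 Voting Rules

There are $n$ agents, each ranking $m\ge2$ alternatives. A utility vector $u$ satisfies $u_1\ge\dots\ge u_m\ge0$ and $u_1>u_m$. An agent receives $u_j$ from her $j$-th alternative. The main examples are $u_{top}=\langle1,0,\dots,0\rangle$ and $u_{rank}=\langle m-1,\dots,1,0\rangle$. We write $W(a,G)$ for the average utility of alternative $a$ in a group $G$, and put

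$$S=\sum_{j=1}^m u_j,\qquad T_k=\sum_{j\le k}u_j,\qquad B_k=\sum_{j>m-k}u_j .$$

Rules are deterministic and may use group labels. An *anonymous* rule uses only the multiset of rankings. A rule is *monotone* if moving the winner up in a ranking keeps it the winner. A *positional scoring rule* maximizes total score for a vector $s_1\ge\dots\ge s_m$ with $s_1>s_m$. With a fixed tie-breaking order, it is anonymous and monotone. The welfare maximizer $r_u$ is the scoring rule with $s=u$.

### 3.2 Group Fairness

Take disjoint groups $G_1,G_2$ with $z=|G_1|/|G_2|\ge1$, and let $\lambda=z/(1+z)$ and $\mu=1/(1+z)$. For an alternative $a$, write $x=W(a,G_1)$, $y=W(a,G_2)$, and $w=\lambda x+\mu y$. Then $x-w=\mu(x-y)$ and $y-w=\lambda(y-x)$.

**Definition 1** (Mohsin et al., 2022). The *imbalance* of $a$ is $|x-y|/w$, or 0 if $w=0$. Its *fairness* is 1 minus $\mu$ times its imbalance.

Both quantities are unchanged when $u$ is scaled. If $w>0$ and $\rho=\min(x,y)/\max(x,y)$, the fairness is

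$$1-\frac{|x-y|}{zx+y}\ \ge\ \frac{2\rho}{1+\rho},\qquad\text{with equality when }z=1. \tag{1}$$

For rational $z\ge1$, let $I(r,u,z)$ be the supremum of the imbalance of the winner of $r$, over two-group profiles of any size with ratio $z$. The worst-case fairness of $r$ is $1-\mu I(r,u,z)$. The *$u$-fair rule* picks an alternative of least imbalance, so its value $I^*(u,z)$ is the smallest possible.

An alternative is *$\alpha$-efficient*, for $\alpha\in[0,1]$, if its $w$ is at least $\alpha$ times the largest $w$. The rule $\alpha$-FB of Mohsin et al. picks an $\alpha$-efficient alternative of least imbalance under $u_{rank}$.

**Definition 2** (Attributes). A *$q$-attribute* is a partition of the agents into two or more groups, each with at least $n/q$ agents. It is *balanced* if it has exactly $q$ groups. The fairness of an alternative on an attribute is its least fairness over pairs of groups.

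This is the group-pairwise measure of Mohsin et al., evaluated at the worst pair.

### 3.3 Constructing Profiles

We identify position $j$ with the cell $E_j=[\frac{m-j}m,\frac{m-j+1}m]$ of *heights* in $[0,1]$. A *utility curve* is a nondecreasing function $U:[0,1]\to[0,\infty)$. For each $m$ it defines the utilities $u_j=m\int_{E_j}U$.

**Lemma 1.** *Fix a curve $U$, a number $\eta>0$, an integer $M$, and positive weights $p_1,\dots,p_k$ with sum 1. The following holds for all large $m$, and all $n$ that are large given $m$. Suppose each agent $i$ has probability measures $\nu_{i,1},\dots,\nu_{i,k}$ such that $\sum_cp_c\nu_{i,c}$ is Lebesgue measure on $[0,1]$. Take at most $M$ groups, each of size at least $n/M$. Then there are a profile and a split of the alternatives into $k$ classes such that, for each of these groups $G$ and each $a$ in class $c$,*

$$\Big|W(a,G)-\frac1{|G|}\sum_{i\in G}\int U\,d\nu_{i,c}\Big|\le\eta .$$

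*Proof.* Choose class sizes $m_c\ge1$ with sum $m$ and $m_c/m\to p_c$. Then $\theta=\min_c mp_c/m_c$ is at most 1 and tends to 1. Let $\sigma_i$ be Lebesgue measure minus $\theta\sum_c(m_c/m)\nu_{i,c}$. This is a nonnegative measure of mass $1-\theta$. The probability measures $\nu'_{i,c}=\theta\nu_{i,c}+\sigma_i$, weighted by $m_c/m$, sum to Lebesgue measure.

For agent $i$, form the matrix whose entry for position $j$ and an alternative of class $c$ is $\nu'_{i,c}(E_j)$. It is doubly stochastic, and hence a convex combination of permutation matrices (Birkhoff, 1946). Draw her ranking from this combination. Her expected utility for an alternative of class $c$ differs from $\int U\,d\nu_{i,c}$ by at most

$$(1-\theta)U(1)+\frac{U(1)}{mp_c}.$$

The first term accounts for replacing $\nu$ by $\nu'$. The second accounts for averaging $U$ over cells, since $\nu_{i,c}$ has density at most $1/p_c$. For large $m$ the sum is below $\eta/2$.

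Draw the rankings independently. By Hoeffding's (1963) inequality, for large $n$ all of the at most $mM$ group averages are within $\eta/2$ of their expectations with positive probability. □

For $U(h)=h$, the utilities differ from $u_{rank}/(m-1)$ by at most $1/(2m)$. So the lemma also applies to rank utility, which we scale to $[0,1]$ whenever we use it.

## 4. Optimal Fairness for Two Groups

The guarantees below come from summing utilities over the alternatives favored by one group. The matching examples make every eligible alternative unfair. They therefore also bind the realized winner of any randomized rule, including learned and private rules.

### 4.1 The Fairest Rule and the Welfare Maximizer

**Theorem 1 (Fairness of the Fairest Rule).** *For every $u$ and $z$, with $V_k=\lambda T_k+\mu B_k$,*

$$I^*(u,z)=\max_{1\le k<m}\ \frac{T_k-B_k}{\max(V_k,\ S-V_k)} .$$

*Proof.* Suppose every alternative has imbalance at least $t>0$. Then $x\ne y$ for every alternative. Both $x$ and $y$ sum to $S$ over the alternatives, so the number $k$ of alternatives with $x>y$ satisfies $1\le k<m$. Let $X$ and $Y$ be the sums of $x$ and $y$ over these $k$ alternatives, so that $B_k\le Y<X\le T_k$. Summing $|x-y|\ge tw$ over them, and separately over the rest, gives

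$$t\le\frac{X-Y}{\lambda X+\mu Y},\qquad t\le\frac{(S-Y)-(S-X)}{\lambda(S-X)+\mu(S-Y)} .$$

The first fraction is a decreasing function of $Y/X$, and the second of $(S-X)/(S-Y)$. Both are largest at $X=T_k$ and $Y=B_k$. This proves the upper bound.

For the lower bound, fix $k$ alternatives. The first group ranks them at the top and the second at the bottom. Within this block and within its complement, each group uses all cyclic rotations equally often. The imbalance is $(T_k-B_k)/V_k$ on the block and $(T_k-B_k)/(S-V_k)$ elsewhere. □

**Theorem 2 (Fairness of the Welfare Maximizer).** *For every $u$ and $z$, and any tie-breaking,*

$$I(r_u,u,z)=\max\left\{\frac1\mu\Big(\frac{u_1}{\max(S/m,\ \lambda u_1+\mu u_m)}-1\Big),\ \frac1\lambda\Big(\frac{u_1}{\max(S/m,\ \mu u_1+\lambda u_m)}-1\Big)\right\}.$$

*Proof.* The winner has $w\ge S/m$. If $x\ge y$, its imbalance is $(x/w-1)/\mu$. We have $x/w\le u_1/(S/m)$ and

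$$\frac xw\le \frac{x}{\lambda x+\mu u_m}\le \frac{u_1}{\lambda u_1+\mu u_m}.$$

This gives the first term.

To approach it, let all of $G_1$ rank $a$ first. Split $G_2$ between ranking $a$ first and last, so that $w$ is slightly above $\max(S/m,\lambda u_1+\mu u_m)$. Rotate the other alternatives evenly through the remaining positions. Each has welfare $(S-w)/(m-1)<w$, so $a$ is the unique winner. Exchanging the roles of the groups handles $y\ge x$ and gives the second term. □

These two formulas decide, for every $u$ and $z$, whether the welfare maximizer is optimal for fairness. For the standard utilities it rarely is.

**Corollary 1.** *Under $u_{rank}$, Borda has optimal worst-case fairness exactly when $m=2$, or $m=3$ and $z\ge3$. Under $u_{top}$, Plurality is optimal exactly when $m=2$ or $z=1$.*

*Proof.* For Borda, Theorem 2 gives $1/\lambda$. The $k$-th term of Theorem 1 is at most $(T_k-B_k)/V_k\le1/\lambda$. It equals $1/\lambda$ exactly when $B_k=0$ and $V_k\ge S/2$. For $u_{rank}$ this means $k=1$ and $\lambda\ge m/4$. For $u_{top}$, Theorems 1 and 2 give $1/\lambda$ and $\min(z,m-1)/\lambda$, respectively. □

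**Example 1.** *Take two equal groups, four alternatives, and rank utility. The first group is split evenly between $a\succ b\succ c\succ d$ and $b\succ a\succ d\succ c$, and the second between the reverses of these rankings. Every alternative gives $5/2$ to one group and $1/2$ to the other, so its fairness is $1/3$. By Theorem 1, no profile is worse.*

**Remark 1.** Two statements of Mohsin et al. (2022) need amending. Their Theorem 5 gives the value $1-1/z$ for the $u_{rank}$-fair rule, with a tightness example that has $m=2$. By Corollary 1, the true value is larger for every $m\ge4$.

Their Theorem 3 implies that all positional scoring rules have fairness 0 under $u_{rank}$ at $z=1$. However, with $m=4$, the Veto winner is ranked last by at most $n/4$ agents. Each group then has average utility at least $1/2$, and (1) gives fairness at least $2/7$. Their proof assumes that an alternative ranked first by one group and last by the other can be made to win, which fails here.

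### 4.2 Trade-off between Fairness and Efficiency

Let $T(p)=p-p^2/2$ and $B(p)=p^2/2$. These are the integrals of the height over the top and bottom intervals of length $p$. For $0<t<1/\lambda$, put

$$A=1+\mu t,\quad A'=1-\lambda t,\quad C=1+\lambda t,\quad C'=1-\mu t,\quad \bar p=\frac{2A'}{A+A'},\quad \bar p'=\frac{2C'}{C+C'} .$$

An alternative with $w>0$ has imbalance $t$ exactly when $(x,y)$ is $(Aw,A'w)$ or $(C'w,Cw)$. Also, $p\le\bar p$ is equivalent to $B(p)\le(A'/A)T(p)$, and likewise for $\bar p'$ with $C'/C$.

Call $t$ *forced* if there are $p\in[0,\bar p]$ and $p'\in[0,\bar p']$ with $p+p'\le1$ and

$$\frac{T(p)}A+\frac{T(p')}C+\frac\alpha A(1-p-p')\ \ge\ \frac12 . \tag{2}$$

**Theorem 3 (Fairness-Efficiency Frontier).** *For every $z$ and $\alpha$, as $m\to\infty$, the worst-case imbalance of $\alpha$-FB under $u_{rank}$ tends to the supremum of the forced values of $t$. No rule with $\alpha$-efficient winners does better.*

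*Proof.* The last sentence holds by the definition of $\alpha$-FB. Scale utilities to $[0,1]$. The Borda winner is $\alpha$-efficient, so the imbalance of $\alpha$-FB never exceeds $1/\lambda$.

**Upper bound.** Let $0<t<1/\lambda$. Suppose that for infinitely many $m$, some profile gives all $\alpha$-efficient alternatives imbalance at least $t$. We show that $t$ is forced.

Say an alternative has type $+$ if $x-y\ge tw>0$, so that $x\ge Aw$ and $y\le A'w$. Say it has type $-$ if $y-x\ge tw>0$, so that $y\ge Cw$ and $x\le C'w$. The Borda winner has a type and $A\le C$, so its welfare is at most $1/A$. An alternative with no type is not $\alpha$-efficient, so its welfare is below $\alpha/A$.

Pass to a subsequence on which the fractions of the two types tend to $p$ and $p'$. Over type $+$, we have $\frac1m\sum x\le T(p)+o(1)$ and $\frac1m\sum y\ge B(p)-o(1)$. Hence $\frac1m\sum w\le T(p)/A+o(1)$ and $p\le\bar p$. The same argument applies to type $-$. The mean of $w$ over all alternatives is $1/2$, which gives (2).

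**Lower bound.** Let $t$ be forced. We apply Lemma 1 with classes $+$ and $-$ of weights $p$ and $p'$. Agents of $G_1$ place class $+$ uniformly on $[1-p,1]$, and agents of $G_2$ place class $-$ uniformly on $[1-p',1]$.

Suppose first that $\bar p+\bar p'\ge1$. Choose $p\le\bar p$ and $p'\le\bar p'$ with $p+p'=1$, and let each group place the other class at the bottom. Both classes have imbalance at least $t$, up to the error in Lemma 1.

Now suppose that $\bar p+\bar p'<1$. Take $p,p'$ from (2), omitting any class of weight zero. Add a class 0 of weight $1-p-p'>0$. Agents of $G_2$ place class $+$ uniformly on the interval of length $p$ centered at $(A'/A)(1-p/2)$. Its left end is nonnegative because $p\le\bar p$. Its right end increases with $p$ and equals $\bar p$ at $p=\bar p$, so it lies below $1-p'$. Symmetrically, agents of $G_1$ place class $-$ on the interval of length $p'$ centered at $(C'/C)(1-p'/2)$. Class 0 fills the remaining heights.

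Classes $+$ and $-$ have imbalance $t$, and they contribute $T(p)/A$ and $T(p')/C$ to the mean welfare. By (2), class 0 has welfare at most $\alpha/A$. This welfare is positive, so $\alpha>0$.

Fix $0<t'<t$. Insert one more alternative, ranked first by $G_1$ and at height $(1-\lambda t')/(1+\mu t')$ by $G_2$. This changes the other utilities by $O(1/m)$. The new alternative has limiting imbalance $t'$ and limiting welfare $1/(1+\mu t')>1/A$. So for small $\eta$ and large $m$, no alternative in class 0 is $\alpha$-efficient. All others have imbalance at least $t'$, up to an arbitrarily small error. Let $t'$ tend to $t$. □

**Corollary 2.** *Under $u_{rank}$, in the limit $m\to\infty$:*

1. *For $z=1$, the worst-case fairness of $\alpha$-FB is $1/2$ if $\alpha\le1/2$, and $2\alpha(1-\alpha)$ if $\alpha\ge1/2$.*
2. *For every $z$, $\alpha$-FB has better worst-case fairness than Borda exactly when $\alpha<(1+z)/(2z)$.*

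*Proof.* For $z=1$, put $f=1-t/2$. Then $\bar p=\bar p'=f$, and (2) reads

$$T(p)+T(p')+\alpha(1-p-p')\ge1-f/2.$$

If $f\ge1/2$, it holds with $p=p'=1/2$. If $f<1/2$, the best choice is $p=p'=\min(f,1-\alpha)$. When $f<1-\alpha$, the left side is below $1-f+f^2<1-f/2$, so $t$ is not forced. When $f\ge1-\alpha$, the condition becomes $f\ge2\alpha(1-\alpha)$. This proves the first part.

For the second, note that $A<1/\lambda$. If $\alpha\lambda\ge1/2$, then $p=p'=0$ forces every $t<1/\lambda$. Conversely, suppose forced values approach $1/\lambda$. Then $\bar p\to0$, $A\to1/\lambda$, and $C\to2$, so $T(p')/2+\alpha\lambda(1-p')\ge1/2$ for some $p'\in[0,1]$. This fails at $p'=1$. For $p'<1$, the bound $T(p')\le p'$ gives $\alpha\lambda\ge1/2$. □

## 5. Fairness without Group Labels

We first compare anonymous and group-aware rules for general criteria, and then give exact values for imbalance.

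### 5.1 General Result

A *requirement* consists of a finite set $Q$ of integers $q\ge2$ and, for each $q\in Q$, a closed set $K_q\subseteq[0,\infty)^q$ that is invariant under permuting coordinates. An alternative is *acceptable* for a balanced $q$-attribute if its vector of group utilities lies in $K_q$. Examples include bounds on pairwise imbalance, on the imbalance between a group and its complement, on the least group utility, and on the product of group utilities.

**Theorem 4 (Scoring Rules Suffice for Equal Groups).** *Fix a utility curve and a requirement. Exactly one of the following holds.*

1. *For every $m$ there is $s\in\mathbb R^m$ such that, in every profile, each alternative of maximum total $s$-score is acceptable for every balanced $q$-attribute with $q\in Q$.*
2. *For all large $m$, all $n$ that are large given $m$, and every choice of one balanced $q$-attribute for each $q\in Q$, there is a profile in which no alternative is acceptable for all the chosen attributes.*

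*If every $K_q$ is closed under increasing coordinates, then $s$ in the first case can be chosen to define a positional scoring rule.*

*Proof.* The two cases clearly exclude each other. For a given $m$, consider probability distributions on the $m$ positions, and let $\pi^\circ$ be the uniform one. Call a tuple $(\pi_1,\dots,\pi_q)$ of distributions, with $q\in Q$, *bad* if $(\pi_1\cdot u,\dots,\pi_q\cdot u)\notin K_q$. Let $D_m$ be the set of averages $\frac1q\sum_l\pi_l$ of bad tuples.

**Case 1: $\pi^\circ$ is outside the convex hull of $D_m$ for every $m$.** If $D_m$ is empty, any score vector works. Otherwise, separation within the affine hull of the simplex gives a nonconstant $s$ with $\pi\cdot s\le\pi^\circ\cdot s$ for all $\pi\in D_m$.

This inequality is strict. Suppose equality held for the average of a bad tuple. Mix each of its members with a little mass on the position of highest score. The tuple stays bad because $K_q$ is closed, and its average score now exceeds $\pi^\circ\cdot s$, a contradiction.

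In any profile, let $\pi$ be the distribution of the position of a top-scoring alternative. Then $\pi\cdot s\ge\pi^\circ\cdot s$, so $\pi\notin D_m$. For any balanced attribute, $\pi$ is the average of the position distributions within the groups. That tuple is therefore not bad, which is the first statement.

Now suppose the sets $K_q$ are closed under increasing coordinates. Put $s'_j=\max_{i\ge j}s_i$, which is nonincreasing in $j$. Moving the mass at each position $j$ to a position $i\ge j$ that attains this maximum keeps a bad tuple bad. So $\pi\cdot s'<\pi^\circ\cdot s\le\pi^\circ\cdot s'$ for $\pi\in D_m$. Thus $s'$ is nonconstant and can replace $s$.

**Case 2: $\pi^\circ$ is in the convex hull of $D_{m_0}$ for some $m_0$.** Write

$$\pi^\circ=\sum_c\frac{\omega_c}{q_c}\sum_{l\in\mathbb Z_{q_c}}\pi_{c,l},$$

with finitely many bad tuples and positive weights $\omega_c$. Spread each $\pi_{c,l}$ uniformly within the $m_0$ cells to get a measure $\nu_{c,l}$ on $[0,1]$. Then $\int U\,d\nu_{c,l}=\pi_{c,l}\cdot u$, where $u$ is the utility vector for $m_0$.

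Apply Lemma 1 with classes $(c,l)$ of weight $\omega_c/q_c$. An agent in group $g\in\mathbb Z_{q_c}$ of the chosen $q_c$-attribute gives class $(c,l)$ the measure $\nu_{c,l+g}$. Whatever her groups are, her measures are a rearrangement of the same list, so their weighted sum is Lebesgue measure.

On the $q_c$-attribute, the group utilities of an alternative in class $(c,l)$ are within $\eta$ of a cyclic shift of a vector outside $K_{q_c}$. Since $K_{q_c}$ is symmetric and closed, that alternative is unacceptable for small $\eta$. □

### 5.2 An Optimal Anonymous Rule

Fix $q\ge2$. Consider all weighted averages of the agents' utilities for $a$ in which each agent has weight between 0 and $q/n$. Let $L_a$ and $H_a$ be the smallest and largest of them. The anonymous rule $r_q$ maximizes $L_a/H_a$ among alternatives with $H_a>0$. It is computed by sorting.

**Theorem 5 (Optimal Fairness for $q$ Groups).** *Let $m=qk$ for an integer $k$, and let $u$ be any utility vector. The winner of $r_q$ has fairness at least*

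$$\frac{2B_k}{B_k+T_k}$$

*on every $q$-attribute. If $m$ divides $n$, no rule guarantees more, even on one balanced $q$-attribute that it knows. For $u_{rank}$ this value is $\frac{m-q}{q(m-1)}$, which tends to $1/q$.*

*Proof.* The weights defining the numbers $L_a$ total $m$ over all alternatives. Each position receives total weight at most $q$. Hence $\sum_aL_a\ge qB_k$, and similarly $\sum_aH_a\le qT_k$. So the winner has $L_a/H_a\ge B_k/T_k$. Every group of size at least $n/q$ has its average utility in $[L_a,H_a]$, and (1) gives the guarantee.

For the converse, split the alternatives into $q$ blocks of size $k$. Group $g$ ranks the blocks in cyclic order starting from block $g$, and rotates the alternatives evenly within each block. Every alternative gives $T_k/k$ to one group and $B_k/k$ to another. Finally, for $u_{rank}$ we have $2B_k=k(k-1)$ and $B_k+T_k=k(m-1)$. □

For instance, under rank utility with many alternatives, some candidate gives the two halves of *every* bisection of the electorate utilities within a factor of about 3. Knowing the bisection in advance does not improve this factor.

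**Remark 2.** For $z=1$, the frontier of Corollary 2 also needs no labels. Take $q=2$. Replacing each weight $\omega_i$ by $2/n-\omega_i$ shows that $L_a+H_a=2w$. Among $\alpha$-efficient alternatives, minimize $(H_a-L_a)/w$, read as 0 if $w=0$. This ratio bounds the imbalance on every bisection.

Suppose the minimum is at least $t\in(0,2)$ for infinitely many $m$. Along a subsequence, let $2p$ be the limiting fraction of alternatives whose ratio is at least $t$. They satisfy $H_a\ge Aw$ and $L_a\le A'w$. Counting weights as above gives $\frac1m\sum H_a\le2T(p)+o(1)$ and $\frac1m\sum L_a\ge2B(p)-o(1)$ over them. The upper bound argument of Theorem 3 then shows that $t$ is forced, with $p'=p$.

### 5.3 Groups of Unequal Size

**Theorem 6 (Price of Anonymity).** *If $m$ is even, then $I(r_2,u,z)\le z\,I^*(u,z)$ for every $u$ and $z$. If $m\ge1+z$, every anonymous rule $r$ has $I(r,u_{top},z)=z\,I^*(u_{top},z)$.*

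*Proof.* Let $a$ be the winner of $r_2$, and let $k=m/2$. The number $x=w+\mu(x-y)$ lies in $[L_a,H_a]$. So does $2w-x$, because $L_a+H_a=2w$. Therefore $2\mu|x-y|\le H_a-L_a$, and

$$\frac{|x-y|}w\le\frac1\mu\cdot\frac{H_a-L_a}{H_a+L_a}\le\frac{T_k-B_k}{\mu S},$$

where we used $L_a/H_a\ge B_k/T_k$ and $T_k+B_k=S$. Both $V_k$ and $S-V_k$ are at most $\lambda S$. So Theorem 1 gives $I^*(u,z)\ge(T_k-B_k)/(\lambda S)$, which proves the first claim.

For the second, take a profile in which every alternative is ranked first by $n/m\le\mu n$ agents. Choose the minority to contain all agents who rank the winner of $r$ first. The imbalance is then $1/\mu$, the largest possible value, while $I^*(u_{top},z)=1/\lambda$. □

## 6. Fairness under Composition

By Theorem 5, when $q$ divides $m$, any number of $q$-attributes can be protected as well as one balanced $q$-attribute. We now show that attributes with different numbers of groups do conflict. Throughout this section the utility is $u_{rank}$.

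**Definition 3.** For a finite nonempty set $Q$ of integers $q\ge2$, let

$$\Phi(Q)=\inf\Big\{\int_0^\infty\varphi\ :\ \varphi\ge0\text{ is convex and }\varphi\big(\tfrac1{2q}\big)\ge q\text{ for all }q\in Q\Big\}.$$

**Lemma 2.** *We have $1\le\Phi(Q)\le\min\{|Q|,\ 1+\frac12\ln(\max Q/\min Q)\}$. If consecutive elements of $Q$ have ratio at least $R\ge2$, then $\Phi(Q)\ge(1-2/R)|Q|$. Moreover, $\Phi(\{2,\dots,N\})=\frac12\ln N+O(1)$.*

*Proof.* The prescribed points lie on the hyperbola $1/(2h)$. Its tangent at $1/(2q)$ is $2q(1-qh)$. The positive part of this tangent has area $3/4$ to the left of that point and $1/4$ to the right. Summing these positive parts gives $\Phi\le|Q|$. Following the hyperbola between the two extreme points, and their tangents beyond them, gives the logarithmic bound.

For the lower bounds, take intervals $J_q\subseteq[0,\infty)$ with disjoint interiors and centers $1/(2q)$. Convexity gives $\Phi\ge\sum_qq|J_q|$. The single interval $[0,1/q]$ gives $\Phi\ge1$. The intervals $[\frac1{Rq},\frac{1-1/R}q]$ give the second claim. For $Q=\{2,\dots,N\}$, take lengths $\frac1{2q(q+1)}$. This gives $\Phi\ge\sum_{q=2}^N\frac1{2(q+1)}\ge\frac12\ln\frac{N+2}3$. □

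The next lemma supplies both the score vector and the hard profile.

**Lemma 3.** *The infimum in Definition 3 is attained by a function*

$$\varphi(h)=\max\Big\{0,\ \max_{q\in Q}\big(q-c_q(h-\tfrac1{2q})\big)\Big\},\qquad c_q>0. \tag{3}$$

*Also, for every $0<\Psi<\Phi(Q)$ there are weights $\ell_q\ge0$ with $\sum_qq\ell_q=1$, and probability measures $\nu_q$ of mean at most $1/(2q\Psi)$, such that $\sum_q\ell_q\nu_q$ is Lebesgue measure on $[0,\ell]$, where $\ell=\sum_q\ell_q$.*

*Proof.* Consider measurable functions $\theta_q\ge0$ on $[0,\infty)$ with bounded support and $\sum_q\theta_q\le1$. Let $v$ be the supremum of $\sum_qq\int\theta_q$ subject to

$$\int\big(h-\tfrac1{2q}\big)\theta_q(h)\,dh\le0\qquad\text{for all }q\in Q.$$

Any $\varphi$ of finite area in Definition 3 is nonincreasing. So Jensen's inequality gives $\int\varphi\theta_q\ge q\int\theta_q$ for feasible $\theta$. Summing over $q$ shows $v\le\Phi(Q)$.

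All constraints hold strictly when each $\theta_q$ equals $1/|Q|$ on a short interval $[0,\delta]$. For a convex program with finite value and a strictly feasible point, there are nonnegative multipliers for which the supremum of the Lagrangian equals that value (Luenberger, 1969, Chapter 8). Thus there are $c_q\ge0$ with

$$v=\sup_\theta\sum_q\int\theta_q(h)\big(q-c_q(h-\tfrac1{2q})\big)\,dh=\int_0^\infty\varphi,$$

where $\varphi$ is given by (3). Finiteness forces every $c_q>0$. This $\varphi$ is admissible in Definition 3, so $v=\Phi(Q)$.

Take a feasible $\theta$ with value $v'\ge\Psi$, and replace $\theta_q(h)$ by $\theta_q(v'h)$. The masses $\ell_q=\int\theta_q$ now satisfy $\sum_qq\ell_q=1$. For $\ell_q>0$, the density $\theta_q/\ell_q$ has mean at most $1/(2q\Psi)$.

The map $\kappa(h)=\int_0^h\sum_q\theta_q$ satisfies $\kappa(h)\le h$. It sends the measure with density $\sum_q\theta_q$ to Lebesgue measure on $[0,\ell]$. Let $\nu_q$ be the image under $\kappa$ of the measure with density $\theta_q/\ell_q$. If $\ell_q=0$, let $\nu_q$ be the point mass at 0. □

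**Theorem 7 (Price of Composition).** *Let the utility be $u_{rank}$, and let $\Phi=\Phi(Q)$.*

1. *For every $m$ there is a positional scoring rule with the following property, for every profile and every $q\in Q$. The winner gives each group of at least $n/q$ agents average utility at least $\frac m{2q\Phi}-\frac12$. On every $q$-attribute, its fairness is at least*
$$\frac1{q\Phi+1/2}-\frac1m .$$
2. *Fix $\eta>0$, let $m$ be large, and let $n$ be large given $m$. Choose any one balanced $q$-attribute for each $q\in Q$. There is a profile in which every alternative has fairness at most $\frac1{q\Phi}+\eta$ on the chosen $q$-attribute, for some $q\in Q$.*
3. *Under the assumptions of part 2, every monotone rule has a profile in which its winner has fairness at most $\frac1{q\Phi+1/2}+\eta$ on the chosen $q$-attribute, for some $q\in Q$.*

*Proof.* **Part 1.** Take $\varphi$ from (3) and set

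$$s_j=-m\int_{E_j}\varphi(\Phi h)\,dh .$$

Since $\varphi$ is nonincreasing, and strictly decreasing near 0, this is a valid score vector. Its entries are nonpositive and have mean at least $-1$. So the winner's average score is at least $-1$ overall, and at least $-q$ in any group $G$ of size at least $n/q$.

Let $h_j=(m-j+\frac12)/m$ be the midpoint of $E_j$. By (3),

$$-s_j\ge q-c_q\big(\Phi h_j-\tfrac1{2q}\big).$$

Averaging over the winner's positions in $G$ shows that its mean midpoint is at least $\gamma=1/(2q\Phi)$. Its average rank utility in $G$ is therefore at least $m\gamma-\frac12$.

No utility exceeds $m$, so any two such groups have utility ratio at least $\gamma-\frac1{2m}$. The function $2\rho/(1+\rho)$ is increasing and 2-Lipschitz on $[0,1]$, and equals $1/(q\Phi+\frac12)$ at $\rho=\gamma$. Now apply (1).

**Part 2.** Take $\Psi$ close to $\Phi$, and take $\ell_q$ and $\nu_q$ from Lemma 3. Since every $q\ge2$, we have $\ell\le1/2$. For each $q$ with $\ell_q>0$, create classes $(q,g)$, $g\in\mathbb Z_q$, of weight $\ell_q$. These weights sum to 1. An agent in group $g$ of the chosen $q$-attribute assigns:

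- the measure $\nu_q$ to class $(q,g)$;
- its reflection under $h\mapsto1-h$ to class $(q,g+1)$;
- the uniform measure on $[\ell,1-\ell]$ to the other $q-2$ classes.

Summed over $q$, the first two kinds fill $[0,\ell]$ and $[1-\ell,1]$. The third has total weight $\sum_q(q-2)\ell_q=1-2\ell$ and fills the middle. This holds for every agent, however the attributes overlap, so Lemma 1 applies.

Let $e_q\le1/(2q\Psi)$ be the mean of $\nu_q$. Up to an arbitrarily small error, an alternative in class $(q,g)$ gives utility $e_q$ to group $g$ and $1-e_q$ to group $g-1$. By (1), its fairness on this pair is $2e_q\le1/(q\Psi)$, up to an arbitrarily small error.

**Part 3.** Run the monotone rule on this profile, and let its winner be in class $(q,g)$. Move the winner to the top of every ranking outside group $g$ of the $q$-attribute. It still wins. Group $g$ receives about $e_q$ and the other groups receive 1. Up to an arbitrarily small error, the fairness is $2e_q/(1+e_q)\le1/(q\Psi+\frac12)$. □

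One balanced $q$-attribute admits limiting fairness $1/q$. By Theorem 7, the least common factor by which these guarantees must be divided to hold together lies between $\Phi$ and $\Phi+\frac14$. By Lemma 2, this factor can approach $d$ for $d$ attributes. It is $\frac12\ln N+O(1)$ for all attributes with at most $N$ equal groups.

For $Q=\{q\}$, the rule in part 1 scores a height $h$ by $\min(h,1/q)$, up to an affine change. It is a capped Borda rule. At $q=2$ it has limiting fairness $2/5$, where Borda itself has 0.

**Example 2.** *Suppose one attribute divides the agents into halves and another into age deciles, so $Q=\{2,10\}$. The intervals $[0,0.1]$ and $[0.1,0.4]$ give $\Phi\ge8/5$. The piecewise linear function through $(0,16)$, $(0.1,4)$, and $(0.4,0)$ has this area, so $\Phi=8/5$. With many alternatives, the two attributes separately admit fairness $1/2$ and $1/10$. No rule can guarantee more than $5/16$ on the first together with more than $1/16$ on the second. A scoring rule that sees neither attribute guarantees $10/37$ and $2/33$ in the limit.*

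## 7. Conclusions and Future Work

We have found the best worst-case fairness for two groups and, for rank utility with many alternatives, its trade-off with welfare and its loss under composition. For equal groups, the poor worst case of Borda comes from its score vector, since anonymous rules match the best group-aware guarantees. Labels become valuable when the groups differ in size. They may also help on average, which our results do not address.

One gap remains in Theorem 7. For non-monotone rules and $|Q|\ge2$, we locate the price of composition only within an additive $1/4$. It would also be useful to know the fairness-efficiency frontier for a fixed number of alternatives, and how much a group-aware rule can gain when several overlapping attributes have unequal groups.
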